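# Ultrametric and cyclic structure in the hitting probabilities of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every set of states of a finite irreducible Markov chain has a subset of proportional size on which all hitting times agree with a directed ultrametric, up to $\delta$ times the largest commute time in the set. The proportion depends only on $\delta$, and no reversibility or mixing assumption is needed. From this we deduce an inverse theorem. States at distance zero in the hitting probability metric $d^{1/2}$ of Boyd et al. are visited in a fixed cyclic order. We show that every set of diameter at most $\log 2-\varepsilon$ has a proportional subset that is visited with a definite cyclic bias, in jumps of bounded mean length. A proportion of all $n$ states has this structure whenever Kemeny's constant is at most $(1-\varepsilon)n$. The constants depend only on $\varepsilon$, and independent sampling shows that both thresholds are sharp. Finally, a family of finite groups carries random walks with Kemeny's constant at most $(1-\varepsilon)n$, for some fixed $\varepsilon>0$, if and only if the groups have subgroups of bounded index that are built from boundedly many cyclic factors.

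## 1. Introduction

### 1.1. Motivation

Boyd, Fraiman, Marzuola, Mucha, Osting and Weare [5] measure the distance between two states of a Markov chain by the probability of reaching each from the other before returning. They found that their pseudometric $d^{1/2}$ vanishes only in a rigid situation: states at mutual distance zero are visited one after another in a fixed cyclic order. An arbitrarily small perturbation of the chain can destroy this property. It is therefore natural to ask what structure the metric forces at positive distances.

There is a clear limit to how far cyclic structure can persist. Independent sampling from the uniform distribution puts all states at distance $\log 2$, and it has no preferred order. Hitting times on many large graphs are asymptotically those of independent sampling [3, 15].

The same benchmark appears in the design of search and sampling algorithms. Kemeny's constant $K$, the mean time to reach a target drawn from the invariant distribution, is $n-1$ for independent sampling on $n$ states. It also determines the average asymptotic variance of Monte Carlo estimates [8]. Reversible chains have $K>n-2$, whereas a directed cycle has $K=(n-1)/2$. Are there other ways to save a constant factor?

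We show that every such saving requires rotation on a positive proportion of the states. This follows from a structure theorem that applies to every finite irreducible chain.

### 1.2. Our contributions

Throughout, $(X_t)$ is a chain on $[n]$ with irreducible transition matrix $P$ and invariant distribution $\phi$. Write $r_x=1/\phi_x$ and $\tau_y=\inf\{t\ge1:X_t=y\}$. For $x\ne y$, put

$$
Q_{x,y}=\mathbf P_x[\tau_y<\tau_x],\qquad H_{x,y}=\mathbf E_x\tau_y,\qquad C_{x,y}=H_{x,y}+H_{y,x},
$$

and set $H_{x,x}=C_{x,x}=0$. The hitting probability metric and Kemeny's constant are

$$
d^{1/2}(x,y)=-\log\sqrt{Q_{x,y}Q_{y,x}}\quad(x\neq y),\qquad K=\sum_{x,y}\phi_x\phi_yH_{x,y}.
$$

**Definition 1.1.** Let $Y$ be a finite linearly ordered set. A real array $(V_{x,y})_{x<y}$ obeys the *max rule* if $V_{x,z}=\max(V_{x,y},V_{y,z})$ whenever $x<y<z$. The *min rule* is defined likewise. An array $(U_{x,y})_{x\ne y}$ is *nested* if $U_{x,y}\le U_{y,x}$ for $x<y$ and the three arrays

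$$
(U_{x,y})_{x<y},\qquad (U_{y,x})_{x<y},\qquad (U_{x,y}+U_{y,x})_{x<y}
$$

obey the max rule.

A nested array is a directed version of an ultrametric. Cut $Y$ between the consecutive pair with the largest value of $U_{x,y}+U_{y,x}$. All entries from the left part to the right part are equal, and so are all entries in the other direction. Repeating the cut in each part gives a binary tree with two numbers at each internal node, both nonincreasing away from the root. In particular, $U+U^T$ satisfies the ultrametric inequality.

**Theorem 1.2.** *For each $\delta\in(0,1)$ there is $\alpha=\alpha(\delta)>0$ with the following property. Let $S$ be a set of states of a finite irreducible chain, with $C_{x,y}\le T$ for all $x,y\in S$. Then there are a linearly ordered set $Y\subset S$ with $|Y|\ge\alpha|S|$ and a nested array $U$ on $Y$ such that*

$$
|H_{x,y}-U_{x,y}|\le\delta T\qquad\text{for all distinct }x,y\in Y.
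$$

There are no exceptional pairs. By repeated application, all but one percent of $S$ is covered by a number of such sets that depends only on $\delta$.

**Corollary 1.3.** *For $\Delta,\delta>0$, every set $S$ of $d^{1/2}$-diameter at most $\Delta$ has a subset of size at least $\alpha(\Delta,\delta)|S|$ on which $d^{1/2}$ is within $\delta$ of a pseudometric satisfying the ultrametric inequality. Here $\alpha(\Delta,\delta)>0$ does not depend on the chain.*

Below the threshold $\log2$, the order in Theorem 1.2 is a direction of motion.

**Definition 1.4.** Let $\frac12<q\le1$. A *$q$-cycle* is a cyclically ordered set $Y$ of states such that $Q_{x,y}\ge q$ for all distinct $x,y\in Y$, and

$$
\mathbf P_x[\tau_y<\tau_z]\ge q
$$

whenever $x,y,z\in Y$ are distinct and in cyclic order.

The degenerate classes of [5] are $1$-cycles. Every $q$-cycle has diameter at most $\log(1/q)$, and part (a) below is a converse.

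**Theorem 1.5.** *For each $\delta>0$ there is $\alpha'=\alpha'(\delta)>0$ such that the following hold for every finite irreducible chain and every $q$ with $\frac12+\delta<q\le1$.*

*(a) Every set $S$ of $d^{1/2}$-diameter at most $\log(1/q)$ contains a $(q-\delta)$-cycle with at least $\alpha'|S|$ states.*

*(b) If $K\le n/(2q)$, there is a $(q-\delta)$-cycle with at least $\alpha' n$ states.*

In neither part can $q-\delta$ be replaced by a number larger than $q$, and independent sampling rules out any such conclusion at $q=\frac12$ (Section 4.1).

A $q$-cycle is one-dimensional down to the scale of single states. Let $P^Y$ be the transition matrix of the chain watched only while it is in $Y$. The restriction of $\phi$ to $Y$ is invariant for $P^Y$.

**Proposition 1.6.** *Let $Y$ be a $q$-cycle. If $A$ is a nonempty proper arc of $Y$ with last state $z$, then*

$$
\sum_{x\in A,\ y\in Y\setminus A}\phi_xP^Y_{x,y}\le\frac{q}{2q-1}\,\phi_z .
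$$

*Consequently, a stationary step of $P^Y$ has mean length at most $q/(2q-1)$, where length is graph distance around the cycle $Y$.*

**Corollary 1.7.** *For each $\varepsilon>0$ there is $\gamma>0$ such that every irreducible doubly stochastic $P$ with $K\le(1-\varepsilon)n$ has an entry at least $\gamma$. In particular, simple random walks on strongly connected regular simple digraphs of diverging degree satisfy $K\ge(1-o(1))n$.*

For groups we determine exactly when a saving is possible. A random walk on a finite group $\Gamma$ is a chain with $P_{x,y}=\nu(x^{-1}y)$, where $\nu$ is any probability measure.

**Theorem 1.8.** *For a family of finite groups, the following are equivalent.*

*(i) There is $\varepsilon>0$ such that each group $\Gamma$ in the family carries an irreducible random walk with $K\le(1-\varepsilon)|\Gamma|$.*

*(ii) There is $\ell$ such that each group in the family has a subgroup of index at most $\ell$ that admits a subnormal series of length at most $\ell$ with cyclic factors.*

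Thus a constant-factor saving is possible on $(\mathbb Z/m)^2$, on the Heisenberg groups modulo $m$, and on the affine groups of prime fields. It is impossible on large symmetric groups, on $\mathrm{SL}_2(\mathbb F_p)$ as $p\to\infty$, and on abelian groups of diverging rank.

### 1.3. Relationship to other work

Hunter [11] proved that $K\ge(n-1)/2$. Kirkland [14] showed that the infimum of $K$ over chains supported on a given strongly connected digraph is $(2n-k-1)/2$, where $k$ is the length of a longest cycle. Related extremal problems detect Hamiltonicity [4]. Kirkland's theorem is the closest predecessor of Theorem 1.5(b) that we know. It shows that $K\le(1-\varepsilon)n$ forces a long cycle in the support of $P$. It does not say that the chain tends to follow this cycle, and its conclusion is automatic when all entries of $P$ are positive. Renewal theory offers an analogy: on an infinite abelian group, a Green function that does not vanish at infinity forces one-dimensional motion with a drift [13].

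Martínez, Michon and San Martín [16] proved that strictly ultrametric matrices are inverses of diagonally dominant M-matrices, and hence are Green functions of killed chains. The nonsymmetric version is due to McDonald, Neumann, Schneider and Tsatsomeros [17] and to Nabben and Varga [19]. Up to a sign and an additive constant, nested arrays have the off-diagonal pattern of their generalized ultrametric matrices. Proposition 2.7 is an approximate converse to these results.

Theorem 1.2 is also a Ramsey-type statement. A general $n$-point metric space may have only $O(\log n)$ points that are almost isometric to an ultrametric [2]. Commute times are squared Euclidean distances [9], but this does not explain a subset of proportional size. The Hamming cube has the same property, and by concentration of measure every proportional subset of a large cube contains two nearly antipodal points and an approximate midpoint.

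Several tools in the proofs are borrowed. The measure on walks in Lemma 2.3 is a finite version of the intensity measure of random interlacements [20]. Assigning a point to the first sample that meets its neighborhood is familiar from min-wise hashing and random partitions [6, 7]. Lemma 2.9 is a density increment in the manner of Roth and Meshulam [18], combined with the nonabelian Fourier estimate behind [10].

### Outline

Section 2 contains the proofs, apart from the implication (ii) $\Rightarrow$ (i) of Theorem 1.8. Section 3 discusses computation. Section 4 gives two exactly solvable examples, which establish sharpness and the remaining implication. Section 5 lists open questions.

## 2. Proofs and discussion of structural properties

To *pigeonhole* means to partition the current set of states into a bounded number of classes and keep a largest one. The bound will never depend on the chain. A single state satisfies the conclusions of Theorems 1.2 and 1.5 and Corollary 1.3, so in proving them we may stop if the current set ever becomes a singleton.

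### 2.1. Hitting times and Green matrices

We use standard identities from [1, Chapter 2], which do not require reversibility. For $x,y\ne o$, the expected number of visits to $y$ at times $0\le t<\tau_o$, starting from $x$, is $\phi_yG^o_{x,y}$, where

$$
G^o_{x,y}=H_{x,o}+H_{o,y}-H_{x,y}.\tag{2.1}
$$

For distinct $x,y,z$,

$$
Q_{x,y}=\frac{r_x}{C_{x,y}},\qquad
\mathbf P_x[\tau_y<\tau_z]=\frac{H_{x,z}+H_{z,y}-H_{x,y}}{C_{y,z}}.\tag{2.2}
$$

In particular, $C_{x,y}\ge r_x$ and $d^{1/2}(x,y)=\log\big(C_{x,y}/\sqrt{r_xr_y}\big)$.

A *killed chain* is given by a nonnegative matrix $W$ with row sums at most $1$ and spectral radius less than $1$. Let $N=(I-W)^{-1}$. Then $N_{x,y}$ is the total weight of walks from $x$ to $y$, where the weight of a walk is the product of its entries of $W$.

For fixed $y$, put $M_t=N_{X_t,y}$, with $M_t=0$ after killing. This is a nonnegative supermartingale bounded by $N_{y,y}$, and it is a martingale when stopped at the first visit to $y$. For killed chains, first visits include time zero. The maximal inequality gives

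$$
\mathbf P_x\big[\sup\nolimits_t M_t\ge b\big]\le N_{x,y}/b.\tag{2.3}
$$

We call $N$ a *Green matrix* if the column sums of $W$ are also at most $1$. In that case $N^T$ is a Green matrix too, and

$$
N_{x,x}\ge1,\qquad 0\le N_{x,y}\le\min(N_{x,x},N_{y,y}).
$$

**Lemma 2.1.** *(a) If $N$ is a Green matrix, then so are its principal submatrices and, for each state $w$, the matrix*

$$
N^w_{x,y}=N_{x,y}-\frac{N_{x,w}N_{w,y}}{N_{w,w}}\qquad(x,y\ne w).
$$

*(b) For each $\eta>0$, the matrix $I+G^o/\eta$ is a Green matrix.*

*Proof.* (a) The restriction of $N$ to $B$ belongs to the killed chain watched on $B$. A transition probability of that chain is the total weight of walks of positive length with given endpoints and no interior vertex in $B$. Its row sums are at most $1$. Its column sums are the row sums of the same construction for $W^T$, so they are at most $1$ as well. The entries of $N^w$ count walks avoiding $w$, so $N^w$ belongs to $W$ with row and column $w$ deleted.

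(b) Let $L$ be $\operatorname{diag}(\phi)(I-P)$ with row and column $o$ deleted. Then $L^{-1}=G^o$. The matrix $L$ has nonpositive off-diagonal entries and nonnegative row and column sums. Hence $W=(I+\eta L)^{-1}$ is nonnegative, with row and column sums at most $1$. Moreover, $I-W=\eta L(I+\eta L)^{-1}$ has inverse $I+G^o/\eta$. By Perron–Frobenius, $W$ therefore has spectral radius less than $1$. ∎

### 2.2. Ordering states along random walks

In Sections 2.2 and 2.3, $\Lambda\ge2$ is an integer, and

$$
\kappa=\Lambda^{-1}(2\Lambda)^{-2\Lambda},\qquad\theta=\kappa^2/4.
$$

**Lemma 2.2.** *Let $N$ be a Green matrix with entries at most $\Lambda$. Starting from $x$, with probability at least $\kappa N_{x,y}$ the killed chain visits $y$ and, up to its first visit, satisfies $M_j\ge M_i-1$ for all $i\le j$.*

*Proof.* First wait until $M_t\ge\frac12$. This happens if $y$ is visited, so it has probability at least $N_{x,y}/N_{y,y}\ge N_{x,y}/\Lambda$.

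Then proceed in stages. Suppose the current state is not $y$ and the current value is $v\ge\frac12$. Run until $y$ is visited or $|M_t-v|\ge\frac12$. This occurs no later than killing. Call the stage a failure if its final value is at most $v-\frac12$, and a success otherwise. Optional stopping gives

$$
v\le v-\tfrac12+\Lambda\,\mathbf P[\text{success}],
$$

so each stage succeeds with conditional probability at least $1/(2\Lambda)$.

A success either reaches $y$ or raises the value by at least $\frac12$. Thus $y$ is reached within $2\Lambda$ consecutive successes. On this event every stage starts and ends at a running maximum, and the intermediate values stay within $\frac12$ of its starting value. The required inequalities follow. ∎

The next lemma controls forward entries accurately and backward entries weakly. The weak control will be enough to run an induction.

**Lemma 2.3.** *Let $N$ be a Green matrix on $S$ with entries at most $\Lambda$. There is a linearly ordered $Y\subset S$ with $|Y|\ge\theta|S|$ such that, within $Y$:*

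*(a) $N_{x,y}\ge N_{w,z}-2$ whenever $w\le x<y\le z$;*

*(b) if $w<z$ and $N_{z,w}\ge1$, then $N_{w,x}\ge\theta$ and $N_{x,w}\ge\theta$ for all $w\le x\le z$.*

*Proof.* Put $s=\mathbf 1^T(I-W)\ge0$ and $k=(I-W)\mathbf 1\ge0$. Note that $sN=\mathbf 1^T$. Give each finite walk the mass

$$
\mu(v_0,\dots,v_l)=s_{v_0}W_{v_0,v_1}\cdots W_{v_{l-1},v_l}k_{v_l}.
$$

This is the law of the killed chain started from the finite measure $s$. Reversing walks gives the corresponding measure for $W^T$.

Call a walk *good for $y$* if it visits $y$ exactly once, at time $t$ say, and:

1. $N_{v_j,y}\ge N_{v_i,y}-1$ for $i\le j\le t$;
2. $N_{y,v_i}\ge N_{y,v_j}-1$ for $t\le i\le j$;
3. if $t\le i\le j$ and $N_{v_j,y}\ge1$, then $N_{v_i,y}\ge\theta$ and $N_{y,v_i}\ge\theta$.

*Good walks have mass at least $2\theta$.* The mass of a walk factors into that of its past, up to time $t$, and that of its future. By Lemma 2.2, the pasts that first reach $y$ at their last step and satisfy condition 1 have total mass at least $\kappa(sN)_y=\kappa$. The same argument for $W^T$ shows that the futures that never return to $y$ and satisfy condition 2 have mass at least $\kappa$. So all requirements other than condition 3 hold on a set of mass at least $4\theta$.

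All pasts ending at $y$ together have mass $(sN)_y=1$, and the masses of futures form the law of the killed chain started from $y$. It therefore suffices to show that this chain violates condition 3 with probability at most $2\theta$. In a violation, it visits one of the sets

$$
D_1=\{x:N_{x,y}<\theta\},\qquad D_2=\{x:N_{y,x}<\theta\},
$$

and then or later has $M\ge1$. Let $\sigma_D$ be the time of the first visit to a set $D$. By (2.3), the event for $D$ has probability at most

$$
\mathbf E_y\big[N_{X_{\sigma_D},\,y}\,;\ \sigma_D<\infty\big].\tag{2.4}
$$

For $D_1$ this is at most $\theta$. In general, (2.4) is the total weight of walks from $y$ to $y$ that meet $D$. It is thus unchanged when $W$ and $N$ are transposed, which bounds it by $\theta$ for $D_2$ as well.

*Selection.* Let

$$
A_y=\{x:\max(N_{x,y},N_{y,x})\ge1\},
$$

a set that contains $y$. By (2.3), walks meeting $\{x:N_{x,y}\ge1\}$ have mass at most $(sN)_y=1$. Adding the transposed bound shows that walks meeting $A_y$ have mass at most $2$.

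Draw an infinite sequence of independent walks from the normalization of $\mu$. Keep $y$ if the first walk that meets $A_y$ is good for $y$, and assign $y$ to that walk. Each state is kept with probability at least $\theta$, so some outcome keeps a set $Y$ of at least $\theta|S|$ states. Order $Y$ by the index of the assigned walk, and then by the time of the visit.

Suppose $w,z\in Y$ and $\max(N_{w,z},N_{z,w})\ge1$. The walk assigned to $w$ meets $A_z$, and the walk assigned to $z$ meets $A_w$. They are therefore the same walk, and every element of $Y$ between $w$ and $z$ is assigned to it too.

Now (b) is condition 3 for $w$. Part (a) is trivial if $N_{w,z}<1$. Otherwise, condition 2 for $x$ and condition 1 for $z$ give $N_{x,y}\ge N_{x,z}-1\ge N_{w,z}-2$. ∎

### 2.3. Structure of the hitting time matrix

We need two elementary facts about ordered sets.

**Lemma 2.4.** *Let $\mathcal I$ be a family of intervals in a finite linearly ordered set. There are disjoint intervals, called blocks, that cover at least half of the set and have the following properties. No member of $\mathcal I$ meets two blocks, and every block with more than one point lies in a member of $\mathcal I$.*

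*Proof.* Repeatedly remove the longest initial segment that is a singleton or lies in a member of $\mathcal I$. A member meeting two nonconsecutive segments would contain an intervening segment and the point after it, contrary to maximality. Keep the even-numbered or the odd-numbered segments, whichever cover more points. ∎

**Lemma 2.5.** *Let $m$ be a positive integer and $e\ge0$. Let $(F_{x,y})_{x<y}$ be an array on $Y$ with values in $[0,m]$, such that $F_{x,y}\ge F_{w,z}-e$ whenever $w\le x<y\le z$. Then on a subset of size at least $2^{-m}|Y|$ there is an array $V$ with values in $\{0,\dots,m\}$ that obeys the min rule and satisfies*

$$
F_{x,y}-1<V_{x,y}\le F_{x,y}+e.
$$

*Proof.* For $h=1,\dots,m$ in turn, apply Lemma 2.4 to the current set and the intervals $[w,z]$ with $F_{w,z}\ge h$, and keep only the blocks. On the final set, let $V_{x,y}$ be the largest $h$ such that $x$ and $y$ share a block at each of the levels $1,\dots,h$, or $0$ if there is none.

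Blocks are intervals, so $V$ obeys the min rule. If $F_{x,y}\ge h$, then $x$ and $y$ share a block at every level up to $h$. If they share a block at level $h$, then $F_{x,y}\ge h-e$. ∎

**Lemma 2.6.** *There is $\alpha_1=\alpha_1(\Lambda)>0$ with the following property. For every Green matrix $N$ on $S$ with entries at most $\Lambda$, there is a linearly ordered $Y\subset S$ with $|Y|\ge\alpha_1|S|$ such that, with $e=4$,*

$$
\max(N_{x,y},N_{y,x})\ge N_{w,z}-e,\qquad
\min(N_{x,y},N_{y,x})\ge N_{z,w}-e\tag{2.5}
$$

*whenever $w\le x<y\le z$ in $Y$.*

*Proof.* Put $\gamma=\theta^2/\Lambda$, $J=\lceil\Lambda/\gamma\rceil$, and

$$
\alpha_0=\theta\,2^{-\Lambda-2}(\Lambda+1)^{-2}(2J\Lambda+1)^{-2}.
$$

We prove the following by induction on $j=0,\dots,J$. If in addition all diagonal entries are less than $1+j\gamma$, then (2.5) holds with $e=3+j/J$ on an ordered set of size at least $\alpha_0^j|S|$. The case $j=J$ is the lemma. For $j=0$ the set $S$ is empty. Let $j\ge1$.

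*Forming blocks.* Apply Lemma 2.3, and call its order the old order. Apply Lemma 2.5 to the forward entries. This gives an integer array $V$ that obeys the min rule, with

$$
N_{x,y}-1<V_{x,y}\le N_{x,y}+2\qquad(x<y).\tag{2.6}
$$

Set $V_{x,x}=\Lambda$. Next apply Lemma 2.4 to the intervals $[w,z]$ with $w<z$ and $N_{z,w}\ge1$. Every entry of $N$ from a later block to an earlier block is now less than $1$.

*Treating one block.* Keep every singleton block. By Lemma 2.3(b), any other block $B$ has a pivot $p\in S$ such that $N_{p,x},N_{x,p}\ge\theta$ for all $x\in B$. Remove $p$ from $B$ if it lies there, which loses at most half of $B$. Let $B_-$ and $B_+$ be the first and last remaining elements.

Label each $x\in B$ by $V_{B_-,x}$, by $V_{x,B_+}$, and by $N_{x,p}$ and $N_{p,x}$ rounded down to multiples of $1/(2J)$. Keep the states with the most common label. For these states, the numbers

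$$
N_{x,y}-N^p_{x,y}=N_{x,p}N_{p,y}/N_{p,p}
$$

lie in an interval of length $1/J$, since both factors in the numerator are at most $N_{p,p}$. Also $N^p_{x,x}\le N_{x,x}-\gamma$. By Lemma 2.1, the induction hypothesis applies to the restriction of $N^p$ to these states. It supplies a subset with a new order, on which $N$ satisfies (2.5) with $e=3+j/J$.

*Joining the blocks.* Let $Y$ be the union of these subsets. Use the new order inside each block and the old order between blocks. Multiplying the losses gives $|Y|\ge\alpha_0^j|S|$.

It remains to check (2.5) when $w$ lies in a block $B$ and $z$ lies in a later block $B'$. The second inequality holds because $N_{z,w}<1$. For the first, note that

$$
V_{w,z}=\min\big(V_{w,B_+},\,V_{B_+,B'_-},\,V_{B'_-,z}\big),
$$

where $B_\pm$ is the only element of $B$ if $B$ is a singleton. Because of the labels, this value is the same for all $w\in B\cap Y$ and $z\in B'\cap Y$.

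Let $w'$ be the first element of $B\cap Y$ and $z'$ the last element of $B'\cap Y$, in the old order. Let $x',y'$ be the states $x,y$ listed in the old order. Then $w'\le x'<y'\le z'$ in that order, and (2.6) gives

$$
N_{x',y'}\ge V_{x',y'}-2\ge V_{w',z'}-2=V_{w,z}-2>N_{w,z}-3.
$$

This completes the induction. ∎

**Proposition 2.7.** *For every Green matrix $N$ on $S$ with entries at most $\Lambda$, there are an ordered set $Y\subset S$ with $|Y|\ge2^{-4\Lambda}\alpha_1|S|$ and a nested array $U$ on $Y$ such that $|N_{x,y}+U_{x,y}|\le8$ for all distinct $x,y\in Y$.*

*Proof.* Apply Lemma 2.6. Taking $(w,z)=(x,y)$ in (2.5) shows that $N_{x,y}\ge N_{y,x}-4$ for $x<y$. Hence, for $w\le x<y\le z$,

$$
N_{x,y}\ge N_{w,z}-8,\qquad N_{y,x}\ge N_{z,w}-4.
$$

Apply Lemma 2.5 to $(N_{x,y})_{x<y}$ and then to $(N_{y,x})_{x<y}$, obtaining arrays $V$ and $V'$. Replace $V'$ by $\min(V,V')$. It still obeys the min rule, and it is within $5$ of $N_{y,x}$ because $V_{x,y}>N_{y,x}-5$.

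Finally, apply Lemma 2.5 to the integer array $V+V'$, with $m=2\Lambda$ and $e=0$. The resulting array equals $V+V'$, so this sum obeys the min rule on the remaining set. For $x<y$, put $U_{x,y}=-V_{x,y}$ and $U_{y,x}=-V'_{x,y}$. ∎

*Proof of Theorem 1.2.* Fix $o\in S$ and put $\eta=\delta T/10$. Pigeonhole $S\setminus\{o\}$ so that each of $H_{x,o}$ and $H_{o,x}$ ranges over an interval of length $\eta$. Then $H_{x,o}+H_{o,y}$ is always within $\eta$ of a constant $t_0$.

By Lemma 2.1, the restriction $N$ of $I+G^o/\eta$ to this set is a Green matrix. Since $G^o_{y,y}=C_{o,y}\le T$, its entries are at most $\Lambda=\lceil1+10/\delta\rceil$. Take $Y$ and $U$ from Proposition 2.7. For distinct $x,y\in Y$, (2.1) gives

$$
|H_{x,y}-(t_0+\eta U_{x,y})|\le9\eta\le\delta T.
$$

The array $t_0+\eta U$ is nested. ∎

*Proof of Corollary 1.3.* Since $r_x\le C_{x,y}\le e^\Delta\sqrt{r_xr_y}$, all ratios $r_x/r_y$ are at most $e^{2\Delta}$. Put $\eta=\min(\delta,1)/2$ and pigeonhole so that $R\le r_x\le(1+\eta)R$. Then $R\le C_{x,y}\le2e^\Delta R$ for $x\ne y$.

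By Theorem 1.2, on a proportional subset $C$ is within $\eta R$ of a symmetric array $V$ satisfying the ultrametric inequality. The nonnegative array $\log(\max(V,R)/R)$ satisfies that inequality too, and it is within $2\eta$ of $d^{1/2}$. ∎

### 2.4. Structure theory below the threshold $\log 2$

The next lemma uses the fact that $M_t$ drops by $1$ in expectation immediately after a visit to $y$.

**Lemma 2.8.** *Consider a killed chain with $N=(I-W)^{-1}$, started from a subprobability vector $\lambda$, and put $u=\lambda N$. For each $y$ in a set $S$, let $0<a_y<u_y$ and $b_y>N_{y,y}-1$. Then there is a linearly ordered $Y\subset S$ with*

$$
|Y|\ge\sum_{y\in S}\frac{u_y-a_y}{N_{y,y}-a_y}\left(1-\frac{N_{y,y}-1}{b_y}\right),
$$

*such that $N_{x,y}\ge a_y$ for $x<y$ and $N_{x,y}<b_y$ for $x>y$.*

*Proof.* Run the chain once. Keep $y$ if it is visited, if $M_t\ge a_y$ up to the first visit, and if $M_t<b_y$ at all later times.

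Stop $M$ when it falls below $a_y$ or the chain visits $y$. Optional stopping shows that the first two requirements hold with probability at least $(u_y-a_y)/(N_{y,y}-a_y)$. One step after the visit, $M$ has conditional mean $N_{y,y}-1$. By (2.3), the third requirement then holds with conditional probability at least $1-(N_{y,y}-1)/b_y$.

Choose an outcome that keeps at least the expected number of states, and order them by their first visits. ∎

*Proof of Theorem 1.5(a).* Put $\eta=\delta/9$. The ratios $r_x/r_y$ on $S$ are at most $4$, so we may pigeonhole to get $R\le r_x\le(1+\eta)R$. Then, for $x\neq y$,

$$
C_{x,y}\le(1+\eta)R/q\le3R,\qquad Q_{x,y}\ge q/(1+\eta)\ge q-\delta.\tag{2.7}
$$

Fix a state $o$ of this set. Pigeonhole the others so that $H_{x,o}$ ranges over an interval of length $\eta R$.

Apply Lemma 2.8 to the chain killed at $o$, with $\lambda_x=P_{o,x}$ for $x\ne o$. Here $N_{x,y}=\phi_yG^o_{x,y}$, $u_y=Q_{o,y}N_{y,y}$ and $N_{y,y}=1/Q_{y,o}$. Choose

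$$
a_y=u_y-\eta N_{y,y},\qquad b_y=N_{y,y}-1+\eta N_{y,y}.
$$

Both factors in the lemma are at least $\eta$, so a proportion $\eta^2$ of the states remains. If $x$ comes after $y$, multiplying $N_{x,y}<b_y$ by $r_y$ and using (2.1) gives

$$
H_{x,y}>r_y-\eta C_{o,y}+H_{x,o}-H_{y,o}\ge(1-4\eta)R.
$$

We forget this order and retain only that $\max(H_{x,y},H_{y,x})\ge(1-4\eta)R$ for every pair.

Now apply Theorem 1.2 with $T=3R$ and accuracy $\eta/3$. We obtain an ordered set $Y$ and a nested array $U$ within $\eta R$ of $H$. For $x<y$,

$$
U_{y,x}=\max(U_{x,y},U_{y,x})\ge(1-5\eta)R.
$$

For $x<y<z$, the max rules give

$$
\begin{aligned}
U_{x,z}+U_{z,y}-U_{x,y}&\ge U_{z,y},\\
U_{y,x}+U_{x,z}-U_{y,z}&\ge U_{y,x},\\
U_{z,y}+U_{y,x}-U_{z,x}&=\min(U_{z,y},U_{y,x}).
\end{aligned}
$$

With $H$ in place of $U$, the left sides are the numerators in (2.2) of $\mathbf P_x[\tau_y<\tau_z]$, $\mathbf P_y[\tau_z<\tau_x]$ and $\mathbf P_z[\tau_x<\tau_y]$. Each numerator is therefore at least $(1-8\eta)R$. By (2.7), each probability is at least

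$$
q\,\frac{1-8\eta}{1+\eta}\ge q-\delta .
$$

Closing the linear order into a circle makes $Y$ a $(q-\delta)$-cycle. ∎

*Proof of Theorem 1.5(b).* Let $h_y=\sum_x\phi_xH_{x,y}$, so that $K=\sum_yh_y/r_y$. We first recall the Euclidean representation of commute times [9]: there are vectors $\xi_x$ with

$$
|\xi_x|^2=h_x,\qquad|\xi_x-\xi_y|^2=C_{x,y}.\tag{2.8}
$$

To see this, put $g_{x,y}=h_y-H_{x,y}$. For a real vector $v$, the function $f=gv$ has $\phi$-mean zero and satisfies $(I-P)f(x)=r_xv_x-\sum_yv_y$. Hence $v^Tgv=\langle f,(I-P)f\rangle_\phi\ge0$. So $(g+g^T)/2$ is a Gram matrix, which gives (2.8).

Put $\eta=\delta/12$. By Markov's inequality, at least $\eta n/2$ states satisfy

$$
h_y\le\frac{1+\eta}{2q}\,r_y\le(1-\delta/2)\,r_y.
$$

For two distinct such states, (2.8) gives

$$
\sqrt{r_y}\le\sqrt{C_{x,y}}\le\sqrt{r_x}+(1-\delta/4)\sqrt{r_y}.
$$

Thus $r_y\le16\delta^{-2}r_x$, and we may pigeonhole so that $R\le r_x\le(1+\eta)R$. On the remaining set,

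$$
h_x\le h:=\frac{(1+\eta)^2R}{2q}\le R,\qquad C_{x,y}\le4R.
$$

By Theorem 1.2, on a proportional subset $C$ is within $\eta R$ of a symmetric array $V$ satisfying the ultrametric inequality.

Let $m=\lceil1/\eta\rceil+1$. Any $m$ of the vectors satisfy $\sum_{i<j}|\xi_i-\xi_j|^2\le m^2h$, so two of them have $C_{x,y}\le2h(1+\eta)$. Consequently the equivalence relation

$$
x\sim y\iff x=y\ \text{ or }\ V_{x,y}\le2h(1+\eta)+\eta R
$$

has fewer than $m$ classes. On a largest class,

$$
C_{x,y}\le(1+\eta)^3R/q+2\eta R\le(1+6\eta)R/q.
$$

This class has $d^{1/2}$-diameter at most $-\log(q-\delta/2)$. Apply part (a) with $q-\delta/2$ and $\delta/2$ in place of $q$ and $\delta$. ∎

*Proof of Proposition 1.6.* Let $B=Y\setminus A$, and let $y$ be the last state of this arc. Let $f(x)$ be the probability of visiting $y$ before $z$, starting from $x$ and counting time zero. Then $f\ge q$ on $B$ and $f\le1-q$ on $A$. Also, $f$ is $P^Y$-harmonic off $\{y,z\}$.

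Put $u=\max(q-f,0)$. This function vanishes on $B$, is at least $2q-1$ on $A$, and has $u(z)=q$. By convexity, $P^Yu\ge u$ on $A\setminus\{z\}$. Invariance of $\phi$ gives

$$
0=\sum_{x\in Y}\phi_x(P^Yu-u)(x)\ge-q\phi_z+(2q-1)\sum_{x\in B,\ w\in A}\phi_xP^Y_{x,w}.
$$

The stationary flows from $B$ to $A$ and from $A$ to $B$ are equal, which proves the first claim.

Sum it over all arcs with $\lfloor|Y|/2\rfloor$ states. The number of these arcs containing $x$ but not $w$ is the distance from $x$ to $w$ around the cycle, and each state is the last state of exactly one arc. This proves the second claim. ∎

*Proof of Corollary 1.7.* We may assume $\varepsilon\le\frac12$. Theorem 1.5(b) and Proposition 1.6 give a cyclically ordered set $Y$ with $|Y|\ge\alpha' n$ on which the mean step length is at most $D$. Here $\alpha'$ and $D$ depend only on $\varepsilon$.

Start uniformly on $Y$. By Kac's formula, the mean return time to $Y$ is $n/|Y|\le1/\alpha'$. So with probability at least $\frac13$, the return takes at most $3/\alpha'$ steps and lands within distance $3D$ of the start. Every entry of $P^t$ with $t\ge1$ is at most $\max P_{x,y}$. Therefore

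$$
\tfrac13\le(3/\alpha')(6D+1)\max P_{x,y}.\qquad∎
$$

### 2.5. Random walks on groups

Call a subset $Y$ of a group *orderable* if it has a linear order for which the set $\{x^{-1}y:x<y\}$ is disjoint from its inverse. Subsets and left translates of an orderable set are orderable.

**Lemma 2.9.** *Let $Y$ be an orderable subset of a finite group $\Gamma$, with $|Y|\ge2$ and density $c=|Y|/|\Gamma|$. Then $\Gamma$ has a unitary representation $\rho$ of dimension at most $16/c^2$ such that $\ker\rho$ has an orderable subset of density at least $c+c^{3/2}/8$.*

*Proof.* Let $f_1$ be the indicator of the first $\lfloor|Y|/2\rfloor$ elements of $Y$, and $f_2$ the indicator of the others. Their means satisfy $c_1\ge c/3$ and $c_2\ge c/2$. Put $f=f_1+f_2-c$. Write $\mathbb E$ for uniform averages over $\Gamma$, and define

$$
[f',f''](g)=\mathbb E_xf'(x)f''(xg).
$$

By orderability, $[f_1,f_2]$ and $[f_2,f_1]$ have disjoint supports. Their difference thus has mean absolute value $2c_1c_2$. At $g$, this difference equals $[f_1,f](g)-[f_1,f](g^{-1})$. It follows that

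$$
\|[f_1,f]\|_2\ge\|[f_1,f]\|_1\ge c_1c_2.
$$

For an irreducible unitary representation $\rho$, put $\hat f(\rho)=\mathbb E_xf(x)\rho(x)$. The transform of $[f_1,f]$ is $\hat f_1(\rho)^*\hat f(\rho)$. Plancherel's identity therefore gives

$$
\|[f_1,f]\|_2\le\sqrt{c_1}\,\max_\rho\|\hat f(\rho)\|_{\mathrm{op}}.
$$

So some $\rho$ has $\|\hat f(\rho)\|_{\mathrm{op}}\ge\sqrt{c_1}\,c_2\ge c^{3/2}/4$. By Plancherel again, $(\dim\rho)\,c^3/16\le\|f\|_2^2\le c$.

Let $\bar f$ be the average of $f$ over cosets of $\ker\rho$. It has mean zero, so

$$
c^{3/2}/4\le\|\hat f(\rho)\|_{\mathrm{op}}\le\mathbb E|\bar f|\le2\max\bar f.
$$

Thus $Y$ has density at least $c+c^{3/2}/8$ in some coset. Translate that part of $Y$ into $\ker\rho$. ∎

*Proof of Theorem 1.8, (i) $\Rightarrow$ (ii).* Let $n=|\Gamma|$, and assume $\varepsilon<1$. "Bounded" will mean bounded in terms of $\varepsilon$.

*A dense orderable set.* Put $\beta=\varepsilon/(2n)$ and $W=(1-\beta)P$, and start from the uniform distribution. In the notation of Lemma 2.8, $u_y=u:=2/\varepsilon$. By symmetry, the time $\sigma$ of the first visit of the unkilled walk to $y$ has mean $K$. Hence

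$$
u/N_{y,y}=\mathbf E(1-\beta)^\sigma\ge1-\beta K,
$$

and so

$$
N_{y,y}\le u+\frac{1-\varepsilon}{1-\varepsilon/2}\le u+1-\frac\varepsilon2.
$$

Apply Lemma 2.8 with $a_y=b_y=u-\varepsilon/4$. Its two factors are at least $\varepsilon/4$ and $\varepsilon^2/8$. We obtain an ordered set of density at least $c=\varepsilon^3/32$, on which distinct elements satisfy $x<y$ exactly when $N_{x,y}\ge u-\varepsilon/4$. Since $N_{x,y}$ depends only on $x^{-1}y$, this set is orderable.

*A short series.* Apply Lemma 2.9 repeatedly, passing to the kernel each time. Densities cannot exceed $1$, so within $8c^{-3/2}$ steps the orderable set is a singleton. The current group then has order at most $1/c$.

All earlier factors are finite unitary groups of dimension at most $16/c^2$. By Jordan's theorem [12], a finite subgroup of $\mathrm U(D)$ has an abelian normal subgroup whose index is bounded in terms of $D$. That subgroup is simultaneously diagonalizable, so it has a series with at most $D$ cyclic factors. Hence $\Gamma$ has a subnormal series of bounded length in which every factor is cyclic or of bounded order.

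*Passing to a subgroup.* Let $\Gamma_{\mathrm s}$ be the largest solvable normal subgroup of $\Gamma$. The socle of $\Gamma/\Gamma_{\mathrm s}$ is a direct product of nonabelian simple groups and has trivial centralizer. By the Jordan–Hölder theorem, its order is at most the product of the orders of the noncyclic factors above, so it is bounded. Since $\Gamma/\Gamma_{\mathrm s}$ embeds in the automorphism group of its socle, $\Gamma_{\mathrm s}$ has bounded index.

Intersect the series with $\Gamma_{\mathrm s}$. Each factor becomes cyclic, or solvable of bounded order. Refining the latter factors gives (ii). ∎

## 3. Computational methods

For fixed $\delta$, the proof of Theorem 1.2 gives a randomized algorithm that uses, in expectation, polynomially many arithmetic operations and random draws. All hitting times come from one matrix inversion, and the only random step is Lemma 2.3.

A sampled walk has expected length at most $\Lambda|S|$, and it meets a given $A_y$ with probability at least $2\theta/|S|$. The selected set has at least $\theta|S|/2$ elements with probability at least $\theta/2$. We repeat until this happens, which changes only the constant $\alpha$. The recursion in Lemma 2.6 has depth at most $J$, and its subproblems at each depth are disjoint.

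The constants are far from practical. For small $\delta$, the proof gives

$$
\log\log\big(1/\alpha(\delta)\big)=O\big(\delta^{-1}\log\delta^{-1}\big).
$$

## 4. Examples

### 4.1. Rotation with skips

Fix $0<p\le1$, and let the chain on $\mathbb Z/n$ advance by $j\ge1$ with probability $p(1-p)^{j-1}$. Equivalently, a pointer moves around the circle and stops at each site independently with probability $p$. The pointer passes any two sites alternately, so

$$
Q_{x,y}=\mathbf P_x[\tau_y<\tau_z]=\frac{p}{1-(1-p)^2}=\frac1{2-p}=:q
$$

for distinct $x,y,z$ in cyclic order. By (2.2), $C_{x,y}=n/q$ and $K=(n-1)/(2q)$.

The whole state space is a $q$-cycle of diameter $\log(1/q)$, and no two states form a $q'$-cycle with $q'>q$. This proves the sharpness of $q$ in both parts of Theorem 1.5. The mean step length tends to $1/p=q/(2q-1)$ as $n\to\infty$, so the constant in Proposition 1.6 is sharp too.

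As $p\to0$ with $n$ fixed, the chain becomes independent uniform sampling. It has diameter $\log2$ and $K=n-1$, and no two states form a $q$-cycle for any $q>\frac12$.

### 4.2. Rotations within rotations

We prove (ii) $\Rightarrow$ (i) in Theorem 1.8. Let

$$
1=\Gamma_0\lhd\Gamma_1\lhd\dots\lhd\Gamma_\ell\le\Gamma,\qquad[\Gamma:\Gamma_\ell]=D\le\ell,\qquad n=|\Gamma|,
$$

where $\Gamma_j/\Gamma_{j-1}$ is cyclic of order $m_j\ge1$, generated by the coset of $s_j$. For numbers $1=b_1\ge\dots\ge b_{\ell+1}>0$, take

$$
\nu=\sum_{j=1}^{\ell}(b_j-b_{j+1})\operatorname{Unif}(s_j\Gamma_{j-1})+b_{\ell+1}\operatorname{Unif}(\Gamma).
$$

This walk is irreducible. We use the standard identity $K=\sum(1-\lambda)^{-1}$, where the sum is over the eigenvalues $\lambda\ne1$ of $P$, with multiplicity.

Let $E_j$ be the space of functions constant on the cosets $x\Gamma_j$. Let $T_j$ be the transition operator of $\operatorname{Unif}(s_j\Gamma_{j-1})$. It annihilates $E_{j-1}^\perp$. By normality, it acts on $E_{j-1}$ as a permutation of cosets in cycles of length $m_j$, with fixed space $E_j$.

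On $E_{j-1}\ominus E_j$ we therefore have $T_i=I$ for $i<j$ and $T_i=0$ for $i>j$. Put $z_j=1-b_{j+1}/b_j$. The eigenvalues of $I-P$ on this space are

$$
b_j(1-z_j\omega),\qquad\omega^{m_j}=1,\quad\omega\ne1,
$$

each with multiplicity $n/|\Gamma_j|$. On the mean-zero part of $E_\ell$, the only eigenvalue is $b_{\ell+1}$, with multiplicity $D-1$.

Write $p_j=1/(b_j|\Gamma_{j-1}|)$, so that $p_1=1$. Since $\sum_{\omega^m=1}(1-z\omega)^{-1}=m/(1-z^m)$, we obtain

$$
\begin{aligned}
\frac Kn&=\sum_{j=1}^\ell\left(\frac{p_j}{1-z_j^{m_j}}-p_{j+1}\right)+p_{\ell+1}\Big(1-\frac1D\Big)\\
&=1+\sum_{j=1}^\ell\frac{p_jz_j^{m_j}}{1-z_j^{m_j}}-\frac{p_{\ell+1}}D.
\end{aligned}\tag{4.1}
$$

Choose $a_\ell,a_{\ell-1},\dots,a_1\ge1$, in that order and depending only on $\ell$, so large that

$$
\frac{a_ja_{j+1}\cdots a_\ell}{e^{a_j}-1}\le\frac1{2\ell^2}.
$$

Set $b_{j+1}/b_j=\min(1,a_j/m_j)$. Then $z_j^{m_j}\le e^{-a_j}$ and $p_j/p_{j+1}\le a_j$. The last sum in (4.1) is thus at most $p_{\ell+1}/(2\ell)$, and

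$$
\frac Kn\le1-\frac1{2\ell\,a_1\cdots a_\ell}.
$$

This completes the proof of Theorem 1.8. ∎

## 5. Conclusion

On a proportional subset of any set of states, the hitting times of a finite irreducible chain are described by an ordered tree, to any fixed accuracy relative to the largest commute time. When distances are bounded away from $\log2$ from below, the order records a rotation. The degenerate classes of [5] are the extreme case of this structure.

Three questions remain. First, can the whole of $S$ in Theorem 1.2 be partitioned into a number of approximately nested sets that depends only on $\delta$? Iterating the theorem gives $O_\delta(\log|S|)$ sets. Second, can $\alpha'$ in Theorem 1.5 be polynomial in $\delta$? Third, what structure is forced when $n-K$ tends to infinity but is much smaller than $n$?

## References

[1] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

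[2] Y. Bartal, N. Linial, M. Mendel and A. Naor, On metric Ramsey-type phenomena, *Ann. of Math.* 162 (2005).

[3] T. M. van Belle and A. Klimovsky, Hitting times of non-reversible Markov chains via the singular value decomposition, arXiv:2611.40113.

[4] V. S. Borkar, V. Ejov and J. A. Filar, On the Hamiltonicity gap and doubly stochastic matrices, *Random Structures Algorithms* 34 (2009).

[5] Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha, B. Osting and J. Weare, A metric on directed graphs and Markov chains based on hitting probabilities, arXiv:2006.14482.

[6] A. Z. Broder, On the resemblance and containment of documents, in *Compression and Complexity of Sequences*, 1997.

[7] G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem, *SIAM J. Comput.* 34 (2005).

[8] T.-L. Chen, W.-K. Chen, C.-R. Hwang and H.-M. Pai, On the optimal transition matrix for Markov chain Monte Carlo sampling, *SIAM J. Control Optim.* 50 (2012).

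[9] P. G. Doyle and J. Steiner, Commuting time geometry of ergodic Markov chains, arXiv:1107.2612.

[10] W. T. Gowers, Quasirandom groups, *Combin. Probab. Comput.* 17 (2008).

[11] J. J. Hunter, Mixing times with applications to perturbed Markov chains, *Linear Algebra Appl.* 417 (2006).

[12] C. Jordan, Mémoire sur les équations différentielles linéaires à intégrale algébrique, *J. Reine Angew. Math.* 84 (1878).

[13] H. Kesten and F. Spitzer, Random walk on countably infinite Abelian groups, *Acta Math.* 114 (1965).

[14] S. Kirkland, Fastest expected time to mixing for a Markov chain on a directed graph, *Linear Algebra Appl.* 433 (2010).

[15] U. von Luxburg, A. Radl and M. Hein, Hitting and commute times in large random neighborhood graphs, *J. Mach. Learn. Res.* 15 (2014).

[16] S. Martínez, G. Michon and J. San Martín, Inverse of strictly ultrametric matrices are of Stieltjes type, *SIAM J. Matrix Anal. Appl.* 15 (1994).

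[17] J. J. McDonald, M. Neumann, H. Schneider and M. J. Tsatsomeros, Inverse M-matrix inequalities and generalized ultrametric matrices, *Linear Algebra Appl.* 220 (1995).

[18] R. Meshulam, On subsets of finite abelian groups with no 3-term arithmetic progressions, *J. Combin. Theory Ser. A* 71 (1995).

[19] R. Nabben and R. S. Varga, Generalized ultrametric matrices: a class of inverse M-matrices, *Linear Algebra Appl.* 220 (1995).

[20] A.-S. Sznitman, Vacant set of random interlacements and percolation, *Ann. of Math.* 171 (2010).
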